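# The Joint MAP in Blind Deconvolution: Failure of All Stable Patch-Based Priors and a Prior That Succeeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint MAP estimates an image and a blur kernel by minimizing a single energy. It fails for several classical priors, and many priors have been designed to repair it. We study whether a repair is possible for large images at a fixed noise level. We consider all patch-based potentials, convex or not, and assume only that restoration with a known kernel depends continuously on the data. If local minimizers recover the kernels in some open set, we prove that the restored image must have more power than the true image at almost every frequency. We deduce that every such potential fails, even locally, on an open dense set of wide kernels. This holds for every stationary image law generated from white noise and every noise level. In the other direction, we construct a stable potential, not based on patches, whose global joint MAP recovers every kernel under mild conditions on the image law. Finally, for operators other than convolutions, we extend the obstruction to arbitrary stable potentials.

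## 1. Introduction

Blind deconvolution asks for an image $\bar x\in\mathbb R^N$ and a kernel $\bar h$, given
$$y=\bar h\star\bar x+\sigma b,$$
where $b$ is standard Gaussian white noise. With an image potential $q$ (a negative log-prior) and a flat prior on kernels, the joint MAP minimizes
$$L(x,h;y)=\frac{\|h\star x-y\|_2^2}{2\sigma^2}+q(x).$$
The estimated kernel thus minimizes the *profile* $\ell_y(h)=\min_xL(x,h;y)$.

Optimizing over many nuisance variables is a classical source of inconsistency [2]. In blind deconvolution, degenerate minimizers are known for sparse priors [3, 4], total variation [5] and Gaussian priors [6]; see [7] for recent experiments. One response is to marginalize over the image [3, 8]. Another is to keep the joint MAP and design a potential that favors sharp images, such as normalized sparsity [9], $\ell_0$ penalties [10], the dark channel [11] or a trained classifier [12]. Cho and Lee [13] give numerical evidence that a well-tuned profile can favor the true kernel.

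Nguyen, Pauwels and Weiss [1] prove local recovery at small noise when $\bar x$ is a second-order critical point of a Morse–Bott potential. They also prove global failure when $q(h\star x)\le q(x)$, and observe this inequality for diffusion priors. They argue that better priors do not remove the failure. However, all these negative results concern particular potentials, or potentials assumed to prefer blur.

**Contributions.** We address the question that remains: *is there any potential for which the joint MAP recovers the kernel from a large noisy image?*

- We derive a spectral identity that every stable patch-based potential must satisfy to recover kernels locally (Theorem 3.1).
- We show that this identity is impossible for wide blurs, so that no such potential recovers all kernels (Corollary 3.2).
- We construct a stable potential in the Fourier domain whose global joint MAP recovers all kernels (Theorem 4.1). The failure is therefore not a property of joint minimization alone.
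- We obtain a corresponding obstruction for arbitrary stable potentials when the operator need not be a convolution (Theorem 5.1).

## 2. The Large-Image Landscape

Let $\bar X=(\bar X_i)_{i\in\mathbb Z^d}$ be a nonconstant random field with values in $[0,1]$. We assume that it is a *factor* of an i.i.d. field, that is, a measurable translation-equivariant function of it. This covers dead leaves models and convolutional generators. The image $\bar x$ is the restriction of $\bar X$ to a cube of $N=n^d$ pixels, with circular convolution. The noise is independent of $\bar X$, the level $\sigma>0$ is fixed, and $n\to\infty$.

Let $\mathcal K$ be the set of nonnegative, finitely supported kernels of sum one, with the $\ell^1$ distance.

**Definition 2.1 (Patch-based potential).** A potential is *patch-based* if it is infinite outside $[0,1]^N$ and, on this cube,
$$q(x)=N\,\Phi\Big(\frac1N\sum_i\phi(x_{i+W})\Big).$$
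Here $W$ is a finite window, $\phi$ is a bounded vector of features, and $\Phi$ is Lipschitz. None of them depends on $n$. Each feature is either continuous, or lower semicontinuous with $\Phi$ nondecreasing in it.

Examples are finite-range Markov priors, total variation, $\ell_p$ penalties with $p\ge0$, the dark channel, the regularized ratio $\ell_1/\ell_2$, and convolutional networks with average pooling. The potential may be tuned to the image law and to $\sigma$.

**Definition 2.2 (Stability).** Restoration is *continuous* for a kernel $h$ if the following holds. Let $y=h\star\bar x+\sigma b$, and let $y'$ be any random vector with $\|y'-y\|_2^2=o(N)$ in probability. Then any minimizers $x$ of $L(\cdot,h;y)$ and $x'$ of $L(\cdot,h;y')$ satisfy $\|h\star(x-x')\|_2^2=o(N)$ in probability.

The potential is *stable at* $h\in\mathcal K$ if restoration is continuous for the kernel $(h+t\mathbf 1/N)/(1+t)$, for every sufficiently small $t\ge0$.

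The term $t\mathbf 1/N$ is a faint uniform glare. Stability is a weak form, uniform in $N$, of the continuity in the data studied in [1]. It concerns only the non-blind problem and allows individual pixels to jump. Every convex potential is stable, since $y\mapsto h\star x$ is then nonexpansive.

**Definition 2.3 (Recovery).** A kernel $\bar h\in\mathcal K$ is *recovered* if there are random kernels $\hat h_n\to\bar h$ in probability, each a local minimizer of $\ell_y$ among the kernels of $\mathcal K$ with the same support as $\hat h_n$.

This notion is generous, since an oracle may choose the local minimizer. If $\bar h$ is not recovered, no choice of initialization makes local minimization of the profile consistent.

## 3. The Failure of Patch-Based Potentials

### 3.1. A necessary condition for recovery

If $q$ is patch-based and stable at $h$, restoration with the known kernel $h$ has a large-image limit $\hat X$, constructed in Section A.1. It is a $[0,1]$-valued factor of the data. We write $S[A]$ for the spectral density of a stationary field, and $S[A,B]$ for a cross-spectral density.

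**Theorem 3.1 (Recovery forbids shrinkage).** *Let $q$ be patch-based and stable at $h$. If the recovered kernels are dense in a neighborhood of $h$, then at almost every frequency*
$$S[\hat X]=S[\bar X]+S[\hat X-\bar X]\qquad\text{and}\qquad S[\hat X-\bar X]>0.\tag{1}$$

**Corollary 3.2 (No stable patch-based potential recovers all kernels).** *Let $q$ be patch-based and stable at $h$. In each of the following cases, every neighborhood of $h$ contains a nonempty open set of kernels that are not recovered:*

1. *$S[\hat X]\le S[\bar X]$ on a set of frequencies of positive measure;*
2. *$\bar X_0$ takes each of the values $0$ and $1$ with probability $1/2$;*
3. *$\|h\|_2<\rho$, where $\rho>0$ depends only on $\sigma$ and the law of $\bar X$.*

*In particular, if $q$ is stable at every kernel, the recovered kernels are nowhere dense in $\{h\in\mathcal K:\|h\|_2<\rho\}$.*

**Proposition 3.3 (Signals).** *If $d=1$ and $q(x)=\sum_i\phi(x_{i+W})$ with $\phi$ Lipschitz, both results hold without the stability assumption.*

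### 3.2. Interpretation

The proof adds to $h$ a faint train of widely spaced echoes. This multiplies the transfer function by a factor $\theta>1$ on a thin set of frequencies. A patch cannot resolve that set, and we show that every stable patch-based potential acts on it as a quadratic penalty.

Let $\bar Z=h\star\bar X/\sigma$ and $\hat Z=h\star\hat X/\sigma$, and put
$$e=\hat Z-\bar Z,\qquad \alpha=S[e,b],\qquad U=\operatorname{Re}S[e,\bar Z],\qquad V=S[e]-\alpha.\tag{2}$$
Here $\alpha$ is the response to noise and $U$ measures shrinkage. The slope of the profile at the true kernel is then, per frequency,
$$H(\theta)=\theta\Big(\frac UD+\frac V{D^2}\Big),\qquad D=1+\alpha(\theta^2-1).\tag{3}$$
Tuning a potential to one kernel amounts to arranging $U+V=0$. The two terms of (3) depend differently on $\theta$, so nearby kernels require $U=V=0$. If $U+V=0$ and $U<0$, the slope is negative for $\theta>1$, and the profile again pulls toward less blur.

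**Remark 3.4 (Origin of the tools).** The echo limit is in the spirit of Lebowitz and Penrose [14], and the quadratic response is a rigorous cavity computation [15]. We use stationary couplings as in [16] and a decoupling step modeled on cross-fitting [17].

## 4. Global Recovery with a Fourier Potential

The obstruction suggests using a potential that resolves individual frequencies. In this section, assume that:

- the cumulants $\kappa_2,\kappa_3,\kappa_4$ of $\bar X$ are absolutely summable;
- $S[\bar X]>0$ everywhere and $\kappa_3\not\equiv0$.

Take $n$ odd. Let $\tilde x$ be the unitary Fourier transform of $x$, let $\mu=\mathbb E\bar X_0$, and let $S_n(\omega)$ be the variance of the Fourier coefficient of $\bar x$ at $\omega$. Let $\Omega$ contain one frequency from each pair $\pm\omega\ne0$.

Independently for each $\omega\in\Omega$, and independently of the data, draw the arrival times $\tau_{\omega,j}$ of a unit Poisson process and i.i.d. complex Gaussians $\xi_{\omega,j}$ of variance $S_n(\omega)$. If $x$ has mean $\mu$ and $\tilde x(\omega)=\xi_{\omega,j(\omega)}$ for all $\omega\in\Omega$, set
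$$q_0(x)=\sum_{\omega\in\Omega}\log\tau_{\omega,j(\omega)}.$$
Otherwise set $q_0(x)=+\infty$.

Let $x^\circ=x-\mu$ and $C_0=4+\|\kappa_4\|_1$. If $\|x^\circ\|_4^4\le C_0N$, set
$$\Gamma(x)=-\frac1N\sum_{i,j,l}\kappa_3(i,j)\,x^\circ_lx^\circ_{l+i}x^\circ_{l+j}.$$
Otherwise set $\Gamma(x)=1+C_0^{3/4}\|\kappa_3\|_1$.

**Theorem 4.1 (Global recovery).** *The potential $q=q_0+(N/\log N)\,\Gamma$ is stable at every kernel. Fix any $\sigma>0$, any $\bar h\in\mathcal K$ and any finite set $B\supset\operatorname{supp}\bar h$. Let $(\hat x,\hat h)$ be a global minimizer of $L$ over all images and all kernels of $\mathcal K$ supported in $B$. Then the distance from $\hat h$ to the set of translates of $\bar h$ tends to zero in probability.*

The probability includes the draw of $q$, which depends on neither $\sigma$, $\bar h$ nor $B$. The construction combines three known ideas. Gumbel perturbations turn a minimum into a log-partition function [18, 19]. The Whittle likelihood identifies the modulus of the transfer function [20], and the bispectrum identifies its phase [21].

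## 5. Beyond Convolutions

For more general operators, the obstruction does not require patches. It therefore also applies to potentials with global attention.

Take $\sigma=1$ and arbitrary sequences of matrices $A\in\mathbb R^{M\times N}$, images $\bar x$ and lower semicontinuous coercive potentials $q$, with $M\to\infty$. Let $\hat x$ be the MAP restoration from $A\bar x+b$, and let $e=A(\hat x-\bar x)$.

**Theorem 5.1 (Arbitrary potentials).** *Assume that restoration is continuous for $A$, as in Definition 2.2 with $M$ in place of $N$. Assume that $\|A\bar x\|_2^2/M$ converges and that, in probability,*
$$e\cdot b/M\to\alpha,\qquad e\cdot A\bar x/M\to U,\qquad\|e\|_2^2/M\to\alpha+V$$
*for some constants $\alpha,U,V$. Let $P$ be an independent, uniformly random orthogonal projector of rank $m$, where $m\to\infty$ and $m/M\to0$. Consider the blind problem with operators*
$$A(\theta)=(\mathrm{Id}+(\theta-1)P)A$$
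*and true parameter $\bar\theta>1$. Local minimizers of its profile can converge in probability to $\bar\theta$ only if $H(\bar\theta)=0$.*

If $\alpha>0$, at most one value of $\bar\theta$ is therefore recovered, unless $U=V=0$.

**Remark 5.2 (Relation to Morse–Bott recovery).** Suppose that $q$ is quadratic and minimal at $\bar x$, which is the linearized setting of [1]. Then $e=Tb$ with $0\preceq T\preceq\mathrm{Id}$, so $U=0$ and $V=\lim\operatorname{tr}(T^2-T)/M$. Recovery at fixed noise requires $T$ to be asymptotically a projector, as it is for least squares on a subspace containing the image.

## 6. Conclusion

No choice or training of a stable patch-based prior makes the joint MAP consistent for all kernels, whereas a stable prior that resolves individual frequencies does.

Three questions remain. We do not know whether stability can be dropped from Theorem 3.1 when $d\ge2$. The kernels used in its proof are wider than the patch, so it does not exclude a potential tuned to one fixed support or parametric family. Finally, Theorem 4.1 concerns global minimizers and does not provide an efficient algorithm.

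## Appendix A. Proofs

For jointly stationary fields, write $\langle A,B\rangle=\operatorname{Cov}(A_0,B_0)$ and $\|A\|^2=\langle A,A\rangle$. Integrals over frequencies $\omega$ are normalized, and a function of frequency also denotes the corresponding filter. The reflection of a kernel $k$ is $\check k$.

Square-integrable factors of i.i.d. fields have spectral densities and are ergodic under every finite-index sublattice. Such a factor is *simple* if it is centered, bounded, and its value at $0$ depends on finitely many of the i.i.d. variables. Simple fields are dense for $\|\cdot\|$.

### A.1. The infinite-volume problem

Let $Y$ be a square-integrable factor of an i.i.d. field and $k$ a finitely supported real kernel. A *competitor* is a $[0,1]$-valued field $X$ jointly stationary with $Y$, possibly on a larger probability space. By conditionally independent coupling, we may take it jointly stationary with the underlying variables. Set
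$$\mathcal E(X)=\tfrac12\mathbb E(k\star X-Y)_0^2+\Phi(\mathbb E\phi(X_W)).$$

Suppose that a finite set $\Lambda$ tiles the lattice periodically. Let $\Lambda^\circ\subset\Lambda$ consist of the sites whose terms involve only pixels of $\Lambda$. Replace each expectation above by $|\Lambda|^{-1}$ times the sum of the corresponding expectations over $\Lambda^\circ$. Let $\mathcal E_\Lambda$ be the infimum of the result over random $x\in[0,1]^\Lambda$ coupled with $Y_\Lambda$.

**Lemma A.1.** *The minimum of $\mathcal E$ is attained, and*
$$|\min\mathcal E-\mathcal E_\Lambda|\le C|\Lambda\setminus\Lambda^\circ|/|\Lambda|,$$
*where $C$ depends only on $\phi$, $\Phi$ and bounds on $\|k\|_1$ and $\mathbb EY_0^2$. On the torus,*
$$N^{-1}\min_x\{\tfrac12\|k\star x-Y\|_2^2+q(x)\}\to\min\mathcal E\quad\text{in probability.}$$

*Proof.* The joint laws of $(X,Y)$ form a weakly compact set on which $\mathcal E$ is lower semicontinuous. Restricting a competitor to $\Lambda$ gives one inequality. For the other, draw $x$ independently in each tile from a nearly optimal conditional law given the data in that tile. A uniformly random shift of the tiling makes it a competitor.

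With large cubic tiles, the same construction and the ergodic theorem give the upper bound on the torus. For the lower bound, the empirical law of $Y$ and its second moment converge almost surely. Every limit point of the empirical joint law of $Y$ and a finite minimizer is thus the law of a competitor, and lower semicontinuity concludes. ∎

Circular and restricted data differ by a bounded amount on $o(N)$ pixels. Hence $\ell_y(h)/N$ converges to a limit $\mathcal F(h,\bar h)$, for every finitely supported real $h$. This limit is locally Lipschitz in both kernels for the $\ell^1$ norm.

Now fix $h$ and a small $t\ge0$, and put
$$k=\frac h{\sigma(1+t)},\qquad\bar Z=k\star\bar X,\qquad Y=\bar Z+b,\qquad Z=k\star X,$$
$$\mathcal E_t(X)=\mathcal E(X)+\tfrac12(2t+t^2)(\mathbb EZ_0-\mathbb E\bar Z_0)^2.$$
The last term can be absorbed in $\Phi$. Expanding the square shows that the finite version of $\mathcal E_t$ is the non-blind energy for the kernel $(h+t\mathbf 1/N)/(1+t)$, up to $o(N)$ uniformly in $x$. Let $J=\mathcal E_t-\min\mathcal E_t$.

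**Lemma A.2.** *If $q$ is stable at $h$, there is a factor $\hat Z$ of $Y$ such that $Z=\hat Z$ for every minimizer of $\mathcal E_t$. With $\Delta=Z-\hat Z$, any sequence of competitors with $J(X)\to0$ satisfies $\mathbb E\Delta_0^2\to0$.*

*Proof.* Consider first the finite non-blind problem. Let $\hat x$ be a minimizer and let $x$ be within $\eta N$ of optimal, where $\eta\to0$. Let $\hat z$ and $z$ be their blurred versions divided by $\sigma$. Let $z'$ correspond in the same way to a minimizer for the data $y+\sigma\sqrt\eta(z-\hat z)$. Comparing that minimizer with $x$ gives
$$(z-\hat z)\cdot(z-z')\le\sqrt\eta N.$$
Stability gives $\|z'-\hat z\|_2^2=o(N)$, so $\|z-\hat z\|_2^2=o(N)$.

Let $X,X'$ be jointly stationary minimizers of $\mathcal E_t$. Apply the tiling construction to this pair, with slowly growing tiles. It produces two images within $o(N)$ of optimal, so $k\star X=k\star X'$. Taking $X$ and $X'$ conditionally independent given $Y$ proves the first claim. The second follows by taking weak limits of the joint law of $Y$, a minimizer and the competitors. ∎

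For $t=0$ and a minimizer $X$, we define $\hat X=\mathbb E[X\mid Y]$, so that $k\star\hat X=\hat Z$. The transfer function of $k$ is nonzero at the origin and almost everywhere, so $\hat X$ does not depend on the minimizer. For every small $t$, define $e,\alpha,U,V$ by (2). Then $\alpha\in L^2$ is the filter
$$(\alpha v)_0=\sum_i\mathbb E[\hat Z_0b_i]\,v_i.$$

**Lemma A.3.** *The function $\alpha$ is real and positive almost everywhere.*

*Proof.* Let $X$ be a minimizer. Replace $b$ by any jointly stationary standard white noise $b'$ independent of $\bar X$. The minimum is unchanged, and the energy of $X$ changes by $\langle\hat Z,b-b'\rangle$. This quantity is therefore nonnegative. Filtering $b$ by the phase of $\alpha$ gives $\int|\alpha|\le\int\alpha$, so $\alpha\ge0$.

Suppose that $O=\{\alpha=0\}$ has positive measure. Take $b'=b-1_Ob+1_Ob''$, with $b''$ a fresh white noise. Then $X$ is also optimal for $b'$. The field $\gamma=\check k\star1_Ob''$ is Gaussian, has positive variance, and is independent of $(X,\bar X,b)$.

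Reset $X_i$ to $1$ where $\gamma_i>r$ and to $0$ where $\gamma_i<-r$. Let $\pi_r=\mathbb P(\gamma_0>r)$. The term $-\langle X,\gamma\rangle$ of the energy decreases by at least $r\pi_r$. By boundedness and independence, all other terms change by at most $C\pi_r$. For large $r$ this contradicts optimality. ∎

### A.2. Proof of Theorem 3.1

**A consequence of recovery.** Let $\bar h$ be recovered, and let $h'$ have sum zero and support in $\operatorname{supp}\bar h$. Let $\hat x$ be optimal for $\hat h_n$. With probability tending to one, the quadratic $s\mapsto L(\hat x,\hat h_n+sh';y)$ has a local minimum at $0$, so its linear term vanishes. Taking $s=1$ and $n\to\infty$ gives
$$\mathcal F(\bar h+h',\bar h)\le\mathcal F(\bar h,\bar h)+\frac{\|h'\|_1^2}{2\sigma^2}.\tag{4}$$
This property passes to $\ell^1$ limits in $\mathcal K$. It therefore holds for every $\bar h$ near $h$.

**Echo kernels.** Fix a small $t>0$, a vector $a\in\mathbb Z^d\setminus\{0\}$, a weight $\lambda\in(0,1]$ and an integer $\nu\ge1$. For $0<\epsilon<t/4$, let $p_\epsilon$ be the nonnegative kernel with transfer function
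$$\tilde p_\epsilon(\omega)=t-\epsilon(1-\cos a\cdot\omega)\ge t/2.$$
Let $(c_l)_{l\in\mathbb Z}$ be the nonnegative sequence of sum one with transfer function
$$\tilde c=\lambda f_K+(1-\lambda)f_{\nu K},\qquad f_K(\zeta)=\Big|\frac1K\sum_{l=1}^Ke^{\mathrm il\zeta}\Big|^2.$$
On $|s|\le\pi K$ we have $\tilde c(s/K)\le C/(1+s^2)$. As $K\to\infty$,
$$\tilde c(s/K)\to\chi(s)=\lambda\chi_1(s)+(1-\lambda)\chi_1(\nu s),\qquad\chi_1(s)=\frac{\sin^2(s/2)}{(s/2)^2}.$$
With $\mathbf e_1$ the first basis vector, define
$$h_\epsilon=\frac1{1+t}\,h\star\Big(\delta+p_\epsilon\star\sum_lc_l\,\delta_{lR\mathbf e_1}\Big).$$
These kernels lie in $\mathcal K$, have a common support, and are within $2t$ of $h$. The true kernel will be $h_{\bar\epsilon}$.

**The limit $R\to\infty$.** Stack independent copies $(\bar X^j,b^j)_{j\in\mathbb Z}$ to form a field on $\mathbb Z^{d+1}$. We call the copies *layers*. Define the filters
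$$\theta(\omega,\zeta)=1+\tilde p_\epsilon(\omega)\tilde c(\zeta),\qquad\bar\theta(\omega,\zeta)=1+\tilde p_{\bar\epsilon}(\omega)\tilde c(\zeta).$$
Minimizing over competitors on the stack, with $k$ and $\phi$ acting within layers, set
$$\mathcal F_K(\epsilon)=\min_X\ \tfrac12\mathbb E(\theta Z-\bar\theta\bar Z-b)_0^2+\Phi(\mathbb E\phi(X_W)).$$

We claim that $\mathcal F(h_\epsilon,h_{\bar\epsilon})\to\mathcal F_K(\epsilon)$ as $R\to\infty$ along the factorials. The map $(i,j)\mapsto i+jR\mathbf e_1$ sends the cube $[0,m)^{d+1}$ to a periodic tile of $\mathbb Z^d$ when $m$ divides $R$. For large $R$, the two block problems have the same terms. The laws of their data become close in quadratic Wasserstein distance, because $\bar X$ is an $L^2$ limit of finitely dependent factors. Both boundary fractions are $O(1/m)$, uniformly in $R$. Lemma A.1 proves the claim, and (4) gives
$$\mathcal F_K(\epsilon)\le\mathcal F_K(\bar\epsilon)+C(\epsilon-\bar\epsilon)^2.\tag{5}$$

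**Reduction to a perturbation of $J$.** Put $G=\theta^2-1$, which is comparable to $\tilde c$. Put $D=1+\alpha G$ and $\|A\|_G^2=\langle A,GA\rangle$. Define
$$Q=\tfrac12\|\theta\hat Z-\bar\theta\bar Z-b\|^2-\tfrac12\|\hat Z-\bar Z-b\|^2,\qquad w=\frac{\theta\bar\theta-1}{\theta^2-1}\bar Z+\frac b{\theta+1}-\hat Z.$$
The filters in $w$ are uniformly bounded. Since the layers are independent, $\|w\|_G^2$ and $\|\hat Z\|_G^2$ are $O(1/K)$. Both $\theta$ and $\bar\theta$ multiply constants by $1+t$. Separating means from covariances and expanding gives
$$\mathcal F_K(\epsilon)=\min\mathcal E_t+Q-\tfrac12\|w\|_G^2+I_K,\qquad I_K=\min_X\big\{J(X)+\tfrac12\|\Delta-w\|_G^2\big\}.\tag{6}$$

Comparison with $\Delta=0$ shows that a minimizer satisfies $\|\Delta\|_G\le2\|w\|_G$. Hence $\|(\partial_\epsilon\theta)Z\|^2\le C\|Z\|_G^2=O(1/K)$, uniformly in $\epsilon$. Using this minimizer at other values of $\epsilon$ shows that $\mathcal F_K(\epsilon)-C'(\epsilon-\bar\epsilon)^2/K$ is concave, for some $C'$ independent of $K$. By (5), zero is a supergradient at $\bar\epsilon$. Therefore
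$$K\big(\mathcal F_K(\epsilon)-\mathcal F_K(\bar\epsilon)\big)\le C'(\epsilon-\bar\epsilon)^2.\tag{7}$$

**Linear response.** A *comb field* is a sequence, indexed by $K$, of fields
$$v^j=\sum_{r,l}c_{r,l}\,\xi_r^{j-l}.$$
Here the $\xi_r$ are finitely many fixed simple fields of one layer, $|c_{r,l}|\le C/K$, and $c_{r,l}=0$ for $|l|>CK$. It is *gapped* if also $c_{r,l}=0$ for $|l|\le K/C$. In all cases $\|v\|=O(K^{-1/2})$.

**Lemma A.4.** *Let $v$ be a comb field and let $K\to\infty$.*

*(a) Uniformly over competitors, $\langle v,\Delta\rangle-J(X)\le\frac12\langle v,\alpha v\rangle+o(1/K)$.*

*(b) If $v$ is gapped, some competitor on the stack satisfies $J(X)=\frac12\langle v,\alpha v\rangle+o(1/K)$ and $\|\Delta-\alpha v\|_G^2=o(1/K)$.*

*Proof.* Work in layer $0$, and let $\Psi(v)=\max_X\{\langle v,\Delta\rangle-J(X)\}$ over competitors in that layer. Up to a constant, this objective depends only on the joint law of $X$ and $Y+v$. We may therefore take a maximizer that is conditionally independent of all other variables given $Y+v$. It satisfies $J(X)\le\langle v,\Delta\rangle\to0$, so $\mathbb E\Delta_0^2\to0$ by Lemma A.2.

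Suppose first that all $c_{r,0}$ vanish, so that $v$ is independent of layer $0$. Write $\mathbb E[Z_0\mid Y+v]=F(Y+v)$ with $F$ bounded. Let $\bar F(v)=\mathbb E^0F(Y+v)$, where $\mathbb E^0$ integrates over layer $0$.

Resample the i.i.d. variable at site $i$ of a layer $l\ne0$. This changes $v$ by a field $\eta=\eta^{l,i}$ of size $O(1/K)$, supported in a fixed neighborhood of $i$. By the Gaussian change of measure, $\bar F(v)-(\alpha v)_0$ changes by
$$\mathbb E^0\big[(F(Y+v)-\hat Z_0)\,\eta\cdot b\big]+\mathbb E^0\Big[F(Y+v)\big(e^{\eta\cdot b-\|\eta\|_2^2/2}-1-\eta\cdot b\big)\Big].$$
The two factors involving $\eta$ are centered, with $L^2$ norms $O(K^{-1})$ and $O(K^{-2})$. For fixed $l$, split the sites into a bounded number of classes with disjoint neighborhoods. Within a class, the factors of each type are orthogonal. By Bessel's inequality, the sum over $i$ of the squared changes is at most
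$$CK^{-2}\,\mathbb E^0(F(Y+v)-\hat Z_0)^2+CK^{-4}.$$
Only $O(K)$ layers contribute. The Efron–Stein inequality and Jensen's inequality now give
$$\operatorname{Var}\big(\bar F(v)-(\alpha v)_0\big)\le\frac CK\big(\mathbb E\Delta_0^2+K^{-2}\big)=o(1/K).\tag{8}$$

Thus $\langle v,\Delta\rangle=\langle v,\alpha v\rangle+o(1/K)$. The estimate applies uniformly to $sv$ for $0\le s\le1$. The convex function $s\mapsto\Psi(sv)$ vanishes at $0$ and has subgradients $s\langle v,\alpha v\rangle+o(1/K)$. Hence both $\Psi(v)$ and the value of $J$ at the maximizer equal $\frac12\langle v,\alpha v\rangle+o(1/K)$.

Restoring the terms $c_{r,0}$ changes $v$ by $O(1/K)$ in norm. It changes $\Psi$ by $o(1/K)$, since both maximizers have $\|\Delta\|\to0$. It changes $\langle v,\alpha v\rangle$ by $O(K^{-2})$. This proves (a).

For (b), draw the maximizer in each layer, conditionally independently given the data. Write $\Delta^j=\Delta_{\rm m}^j+\Delta_{\rm f}^j$, where $\Delta_{\rm m}^j$ is the conditional mean given the other layers of data. By (8), $\|\Delta_{\rm m}-\alpha v\|^2=o(1/K)$.

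If $0<|j-j'|\le K/C$, neither $v^j$ nor $v^{j'}$ involves layer $j$ or layer $j'$. Given the remaining layers, $\Delta_{\rm f}^j$ and $\Delta_{\rm f}^{j'}$ are therefore independent and centered. Split an average of $\Delta_{\rm f}$ over $K$ or $\nu K$ consecutive layers into a bounded number of blocks of length at most $K/C$. This shows that its norm is $O(K^{-1/2}\|\Delta\|)=o(K^{-1/2})$. Since $G\le C(f_K+f_{\nu K})$, we obtain $\|\Delta_{\rm f}\|_G^2=o(1/K)$. ∎

**The limit $K\to\infty$.** Let $v$ be a gapped comb field. Lemma A.4(b) gives
$$I_K\le\tfrac12\langle v,\alpha v\rangle+\tfrac12\|\alpha v-w\|_G^2+o(1/K).\tag{9}$$
We also have $\frac12\|\Delta-w\|_G^2\ge\langle Gv,w-\Delta\rangle-\frac12\|v\|_G^2$. Since $Gv$ is a comb field, Lemma A.4(a) gives
$$I_K\ge\langle v,Gw\rangle-\tfrac12\|v\|_G^2-\tfrac12\langle Gv,\alpha Gv\rangle-o(1/K).\tag{10}$$

Let $\mathcal H$ be the complexified Hilbert space of centered square-integrable factors of one layer. Take the Fourier transform across layers and set $\zeta=s/K$. Then $K$ times each inner product in (9) and (10) becomes an integral of inner products in $\mathcal H$ against $ds/2\pi$.

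Choose $c_{r,l}=\varphi_r(l/K)/K$, with real $\varphi_r\in C_c^\infty(\mathbb R\setminus\{0\})$. Their transforms converge to $\tilde\varphi_r(s)$ and are bounded by $C/(1+s^2)$ on $|s|\le\pi K$. By dominated convergence, $K$ times the right sides of (9) and (10) converge to the same expressions in $L^2(\mathbb R,ds/2\pi;\mathcal H)$. In the limit, $\tilde c$ is replaced by $\chi$ and $v(s)=\sum_r\tilde\varphi_r(s)\xi_r$.

These expressions are continuous for the norm $\|(1+\alpha)v\|$. We check that the available $v$ are dense for this norm among functions with $v(-s)=\overline{v(s)}$.

- The $\tilde\varphi_r$ are dense among such scalar functions in $L^2$.
- Simple fields have bounded spectral densities, so they lie in the domain of $\alpha$. Their closure for the norm is translation invariant, hence invariant under bounded filters. If $\xi$ is orthogonal to this closure, testing against $(1+\alpha)^{-2}\xi'$ gives $\langle\xi,\xi'\rangle=0$ for all simple $\xi'$. Thus $\xi=0$.

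We may therefore take $v=Gw/D$ in (9) and $v=w/D$ in (10), both truncated to $\{\alpha\le r,\ |s|\le r\}$. As $r\to\infty$, both bounds tend to $\frac12\langle w,(G/D)w\rangle$. Substituting in (6),
$$K\big(\mathcal F_K(\epsilon)-\min\mathcal E_t\big)\to\iint g(\theta,\bar\theta)\,d\omega\,\frac{ds}{2\pi},\tag{11}$$
where, treating $\theta$ and $\bar\theta$ as numbers,
$$g(\theta,\bar\theta)=\tfrac12S[\theta\hat Z-\bar\theta\bar Z-b]-\tfrac12S[\hat Z-\bar Z-b]-\frac\alpha{2D}S[u],$$
$$u=Gw=(\theta\bar\theta-1)\bar Z+(\theta-1)b-G\hat Z.$$

**The slope at the truth.** Differentiation gives
$$\partial_\theta g=\operatorname{Re}S[\theta Z^*-\bar\theta\bar Z-b,\;Z^*],\qquad Z^*=\hat Z+\frac{\alpha G}Dw.$$
Since $\alpha G/D\le1$, this is bounded by $C(1+S[\hat Z]+S[\bar Z])$. We may thus differentiate the limit (11) under the integral. At $\theta=\bar\theta$ we have $Z^*=\bar Z+(e+\alpha(\theta-1)b)/D$, so
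$$\partial_\theta g=\frac{\theta U}D+\frac{\theta(S[e]+\alpha^2G)}{D^2}-\frac{\alpha\theta}D=H(\theta).$$
By (7), the derivative of the limit vanishes at $\bar\epsilon$:
$$\iint(1-\cos a\cdot\omega)\,\chi(s)\,H\big(1+\tilde p_{\bar\epsilon}(\omega)\chi(s)\big)\,d\omega\,ds=0.$$

**Conclusion.** The functions $\alpha,U,V$ depend on $t$ but not on $a,\bar\epsilon,\lambda,\nu$. Let $\bar\epsilon\to0$. Then let $\nu\to\infty$, so that $\chi\to\lambda\chi_1$ in $L^1$. The even integrable function
$$\Xi_\lambda(\omega)=\int\chi_1(s)\,H(1+t\lambda\chi_1(s))\,ds$$
is then orthogonal to $1-\cos a\cdot\omega$ for every $a$. Its Fourier coefficients are all equal, so they vanish by the Riemann–Lebesgue lemma.

Hence, at almost every $\omega$, we have $\Xi_\lambda=0$ for all rational $\lambda$. Letting $\lambda\to0$ gives $U+V=0$, so $H=\theta U(D-1)/D^2$. By Lemma A.3, $D>1$ whenever $\theta>1$. Therefore $U=0$.

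Finally, $\mathcal E_t\to\mathcal E_0$ uniformly over competitors as $t\to0$. By Lemma A.2, the corresponding fields $\hat Z$ converge in $L^2$, so their cross-spectral densities converge in $L^1$. Thus $U=0$ also for $t=0$, and $S[e]\ge\alpha^2>0$. Dividing by the squared modulus of the transfer function gives (1). ∎

### A.3. Proofs of Corollary 3.2 and Proposition 3.3

*Proof of Corollary 3.2.* It suffices to contradict (1). This is immediate in case 1. In case 2, (1) gives $\operatorname{Var}\hat X_0>1/4$, which is impossible in $[0,1]$.

In case 3, integrating (1) gives $\langle\hat X,\bar X\rangle=s$, where $s=\|\bar X\|^2>0$. Choose a simple field $\xi$, built from the variables generating $\bar X$, with $\|\bar X-\xi\|\le s/2$. Since $\|\hat X\|\le1/2$, we have $\langle\hat X,\xi\rangle\ge3s/4$. Approximate $\hat X$ by a $[0,1]$-valued finite-range function $X'$ of the data, with $\langle X',\xi\rangle\ge s/2$.

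On a cube of $N$ sites, the Gaussian channel bound shows that the mutual information between $\xi$ and $X'$ is at most $(N+o(N))\|h\star\bar X\|^2/(2\sigma^2)$. For fixed $x\in[0,1]^N$, Hoeffding's lemma and finite dependence give $\log\mathbb Ee^{\beta x\cdot\xi}\le C_\xi\beta^2N$. The Donsker–Varadhan inequality yields
$$\frac{\beta s}2\le\frac{\|h\star\bar X\|^2}{2\sigma^2}+C_\xi\beta^2\qquad\text{for all }\beta>0.$$
So $\|h\star\bar X\|$ is bounded below by a positive constant independent of $q$ and $h$. On the other hand, for every $r$,
$$\|h\star\bar X\|^2\le r\|h\|_2^2+\int_{\{S[\bar X]>r\}}S[\bar X].$$
This is a contradiction when $\|h\|_2$ is small. ∎

*Proof of Proposition 3.3.* Stability was used only for uniqueness in Lemma A.2. Here $\mathcal E_t$ is affine in the joint law, apart from a strictly convex function of the mean when $t>0$. All its minimizers therefore minimize $\frac12\mathbb E(Z-Y-c)_0^2+\mathbb E\phi(X_W)$, for one constant $c$.

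Almost surely, a minimizer cannot be improved on a finite interval. Otherwise we could improve it on a sparse, randomly shifted periodic family of intervals. Since $\phi$ is Lipschitz, it follows that $X_i=1$ wherever $\gamma_i=(\check k\star Y)_i$ exceeds some constant.

The finite marginals of $\gamma$ have positive densities. By ergodicity, arbitrarily long runs of such sites occur in both directions. Between two runs longer than the interaction range, $X$ minimizes a deterministic function minus $\sum_i\gamma_ix_i$. This minimizer is unique for almost every $\gamma$, because convex functions are differentiable almost everywhere. There are countably many intervals, so $X$ is determined by $Y$. ∎

### A.4. Proof of Theorem 4.1

Let $L^0$ and $\ell^0$ be the energy and profile for $q_0$, and let $x_h$ minimize $L^0(\cdot,h;y)$. The estimates below hold with probability tending to one.

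**The profile.** Fix $h$, with transfer function $T_h$, and condition on $y$. At a frequency $\omega\in\Omega$, put
$$f(\xi)=e^{-|T_h\xi-\tilde y|^2/\sigma^2},\qquad C_h=\sigma^2+|T_h|^2S_n,\qquad z=\mathbb E_\xi f(\xi)=\frac{\sigma^2}{C_h}e^{-|\tilde y|^2/C_h}.$$
By the Poisson mapping theorem, the numbers $z\tau_j/f(\xi_j)$, listed in increasing order as $\tau'_j$, form a unit Poisson process. Their marks $\xi'_j$ are independent Gaussians with mean $S_n\overline{T_h}\tilde y/C_h$ and variance $\sigma^2S_n/C_h$. The cost of $\xi'_j$ is $\log\tau'_j-\log z$. Dropping a term independent of $h$,
$$\ell^0(h)=\sum_{\omega\in\Omega}\Big(\log C_h+\frac{|\tilde y|^2}{C_h}+\log\tau'_{\omega,1}\Big).$$
It follows that
$$\mathbb E\ell^0(h)-\mathbb E\ell^0(\bar h)=\sum_{\omega\in\Omega}\Big(\frac{C_{\bar h}}{C_h}-1-\log\frac{C_{\bar h}}{C_h}\Big)\ge0.\tag{12}$$
This is of order $N$ unless $|T_h|=|T_{\bar h}|$. Moreover, $\operatorname{Var}\ell^0(h)=O(N)$, because the quadratic form has bounded operator norm and $\kappa_2,\kappa_4$ are summable.

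The same Poisson argument with $f(\xi)=e^{|\xi|^2/(2S_n)}$ gives $q_0(x)\ge c\|x\|_2^2-CN$ for all $x$. Hence near-minimizers have squared norm $O(N)$, and $\ell^0/N$ is Lipschitz in $h$ with a bounded constant. Chebyshev's inequality on a net of mesh $(\log N)^{-2}$ gives, over kernels supported in $B$,
$$\sup_h|\ell^0(h)-\mathbb E\ell^0(h)|=O(N/\log^2N).\tag{13}$$

**Stability.** Let $\gamma_j$ be the standardized marks, and set
$$\psi(\beta)=\max_j\big\{|\gamma_j-\gamma_1|^2-\beta\log(\tau'_j/\tau'_1)\big\}\ge0.$$
The Poisson argument shows that $\max_j\{|\gamma_j|^2/2-\log\tau'_j\}$ is integrable, hence so is $\psi(4)$. Also $\psi(\beta)\downarrow0$ as $\beta\to\infty$. Summing over frequencies gives, for fixed $\beta\ge4$ and all $x$,
$$\|x-x_h\|_2^2\le C\beta\big(L^0(x,h;y)-\ell^0(h)\big)+CN\,\mathbb E\psi(\beta)+o(N).\tag{14}$$
This also holds for the kernels with glare. A minimizer for $q$ and perturbed data is within $o(N)$ of optimal for $L^0$. Stability follows from (14).

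**The phase.** Suppose that $|T_h|=|T_{\bar h}|$, and let $r=T_{\bar h}/T_h$. The image $x_h^\circ$ is a filtered version of $\bar x^\circ$ plus an independent centered Gaussian field. The filter converges in $L^2$ to $rw$, where
$$w=\frac{|T_{\bar h}|^2S[\bar X]}{\sigma^2+|T_{\bar h}|^2S[\bar X]}\in(0,1)\quad\text{almost everywhere}.$$
The total limiting spectrum is $S[\bar X]$.

Summability of the cumulants gives $\mathbb E(k\star\bar x^\circ)_i^4\le C\|k\|_2^4$ for every kernel $k$. We may therefore approximate all filters by finite ones and apply the ergodic theorem. The empirical fourth moment of $x_h^\circ$ converges to a limit at most $3+\|\kappa_4\|_1<C_0$. With $\tilde\kappa_3$ the bispectrum, $\Gamma(x_h)$ converges to
$$\Gamma_h=-\iint|\tilde\kappa_3|^2\,w(\omega)w(\omega')w(\omega+\omega')\operatorname{Re}\frac{r(\omega)r(\omega')}{r(\omega+\omega')}\,d\omega\,d\omega'.$$

Since $|r|=1$, we have $\Gamma_h\ge\Gamma_{\bar h}$. Equality forces $r(\omega)r(\omega')=r(\omega+\omega')$ almost everywhere on the nonempty open set $\{\tilde\kappa_3\ne0\}$. After clearing denominators, this is an identity of trigonometric polynomials, so it holds everywhere. Thus $r(\omega)=e^{\mathrm ia\cdot\omega}$ near $0$, and then everywhere by analyticity. Periodicity gives $a\in\mathbb Z^d$, so $h$ is a translate of $\bar h$.

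**Conclusion.** Compare $(\hat x,\hat h)$ with $(x_{\bar h},\bar h)$. By (12) and (13),
$$L^0(\hat x,\hat h;y)\le\min\ell^0+o(N),\qquad\Gamma(\hat x)\le\Gamma_{\bar h}+o(1).$$
In particular, $\|\hat x^\circ\|_4^4\le C_0N$.

Let $h$ be supported in $B$ and not a translate of $\bar h$. If $|T_h|\ne|T_{\bar h}|$, the first inequality keeps $\hat h$ out of a neighborhood of $h$. Otherwise, suppose that $\hat h$ is close to $h$. By (14), $\|\hat x-x_h\|_2^2/N$ is small. By Hölder's inequality, $\Gamma(\hat x)$ is then close to $\Gamma_h>\Gamma_{\bar h}$, a contradiction. Compactness of the set of kernels supported in $B$ completes the proof. ∎

### A.5. Proof of Theorem 5.1

All estimates are in probability. Let $\bar z=A\bar x$, $\hat z=A\hat x$ and $\Delta=Ax-\hat z$. Let $J(x)$ be the excess non-blind energy, and let $\Psi(v)=\max_x\{v\cdot\Delta-J(x)\}$. By continuity, every maximizer satisfies $\|\Delta\|_2=o(\sqrt M)$ when $\|v\|_2=o(\sqrt M)$.

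**Response to Gaussian noise.** Let $\gamma$ be an independent standard Gaussian vector and let $\varepsilon=s\sqrt{m/M}$. The blurred restoration $\hat z_\varepsilon$ from $\bar z+b+\varepsilon\gamma$ is independent of $\gamma-\varepsilon b$, and $\hat z$ is independent of $\gamma$. Hence
$$\varepsilon\gamma\cdot(\hat z_\varepsilon-\hat z)=\frac{\varepsilon^2}{1+\varepsilon^2}(b+\varepsilon\gamma)\cdot\hat z_\varepsilon+O(\sqrt m)=\alpha s^2m+o(m).$$
By convexity, $\Psi(s\sqrt{m/M}\,\gamma)/m\to\alpha s^2/2$, locally uniformly in $s\ge0$. In particular, $\alpha\ge0$.

**The profile.** Fix $\theta>1$ and put $G=\theta^2-1$, $D=1+\alpha G$ and
$$u=(\theta\bar\theta-1)\bar z+(\theta-1)b-G\hat z,\qquad v=Pu/D.$$
The blind energy at $x$, minus its value at $\hat x$, equals
$$J(x)-v\cdot\Delta+\tfrac G2\|P\Delta-\alpha v\|_2^2-\tfrac G2\alpha^2\|v\|_2^2.\tag{15}$$

Given $b$, the component of $v$ along $u$ has norm $O(m/\sqrt M)$, and the remainder is isotropic in $u^\perp$. We can thus couple $v$ to within $O(m/\sqrt M)$ of $\|v\|_2\gamma/\sqrt M$. It follows that $\Psi(sv)=\frac12\alpha s^2\|v\|_2^2+o(m)$. By convexity, a maximizer for $\Psi(v)$ satisfies $v\cdot\Delta=\alpha\|v\|_2^2+o(m)$.

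We now condition on $b$ and $v$, as in the analysis of message passing [22]. Then $P$ is the projector on $v$ plus a uniform projector of rank $m-1$ in $\{u,v\}^\perp$. If $\|v\|_2^2$ is of order $m$, this gives $\|P\Delta-\alpha v\|_2^2=o(m)$. If $\|v\|_2^2=o(m)$, we use the competitor $\Delta=0$ instead. In both cases, the minimum of (15) is $-\frac12\alpha D\|v\|_2^2+o(m)$.

The projector multiplies the inner products of $\bar z,\hat z,b$ by $m/M$, up to $o(m)$. Therefore the profile, minus the non-blind minimum and divided by $m$, converges to $g(\theta,\bar\theta)$. Here $g$ is the function in (11), with limits of normalized inner products in place of spectral densities. Its slope at $\bar\theta$ is $H(\bar\theta)$.

Finally, (15) shows that minimizers satisfy $\|PAx\|_2^2=O(m)$, uniformly for $\theta$ near $\bar\theta$. If local minimizers converge to $\bar\theta$, the argument for (4) gives $g(\theta,\bar\theta)\le g(\bar\theta,\bar\theta)+C(\theta-\bar\theta)^2$. Hence $H(\bar\theta)=0$. ∎
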